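# Honest Inference for Treatment Regimes with a Sparse Main Effect: Exact Limits on Interval Length for Gaussian Covariates in Ultra-High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Honest confidence intervals for the index of an optimal treatment regime can be built without estimating the main effect, at the price of extra variance. This paper determines how much of that variance can be removed.

We consider a single-index trial model with independent standard normal covariates, normal errors, a smooth link with nonzero average slope, and an index with $o(n/\log p)$ nonzero entries. The main effect is linear and $k$-sparse, with signal-to-noise ratio at most $R^2$. We assume $\log p/\log n\to\infty$ and $k\log p/n\to\rho\in(0,\infty)$. A procedure may assign treatments adaptively, and it accesses the covariate matrix through $\theta n+o(n)$ matrix–vector products. The value $\theta=1$ imposes no restriction.

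We prove that the minimax squared length of an honest interval for one coefficient, relative to an oracle that knows the main effect, is the largest $\kappa\le 1+R^2$ satisfying
$$\theta\log\kappa+(1-\theta)(1-1/\kappa)\le 2\rho .$$
Fair-coin assignment suffices to approach this value. When $\rho\ge1/2$, procedures that use $o(n)$ products remove none of the extra variance in the worst case. Unrestricted procedures reduce the ratio to at most $e^{2\rho}$, however large $R$ is.

## 1 Introduction

A treatment regime recommends a treatment from a patient's characteristics. When very many characteristics are recorded, investigators need confidence intervals for their roles in the optimal regime.

Wu, Wang and Fu (2021) obtained such intervals in a semiparametric model where the treatment effect is an unknown function of a sparse index. Their intervals are honest, meaning that coverage holds uniformly over sparse indices. Following Tian et al. (2014), they use the randomization to move the main effect into the error term. This avoids modeling the main effect, but adds it to the noise.

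We ask how much shorter honest intervals can be. One may estimate the main effect, assign treatments adaptively, or spend more computation. We study all three options together for a $k$-sparse linear main effect.

If $k\log p/n\to0$, the main effect can be estimated consistently, and Wager et al. (2016) showed that regression adjustment is then efficient for the average treatment effect. We treat the boundary case $k\log p/n\to\rho\in(0,\infty)$, where consistent estimation fails.

Our results assume standard normal covariates, normal errors, $\log p/\log n\to\infty$, and the other conditions of Section 2.1. Let $R^2$ bound the ratio of the main-effect variance to the error variance, and define
$$
\Psi_\theta(\kappa)=\theta\log\kappa+(1-\theta)\Big(1-\frac1\kappa\Big),\qquad
\kappa^*(\theta)=\max\{\kappa\in[1,1+R^2]:\Psi_\theta(\kappa)\le2\rho\}. \tag{1}
$$
We show that $\kappa^*(\theta)$ is the exact minimax variance inflation for procedures that use $\theta n+o(n)$ products with the covariate matrix or its transpose. The two ends of the curve are
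$$
\kappa^*(1)=\min\{e^{2\rho},\,1+R^2\},\qquad
\kappa^*(0)=\min\Big\{\frac1{(1-2\rho)_+},\,1+R^2\Big\}.
$$
The first is the information-theoretic limit. The second applies, for example, to $o(n)$ iterations of proximal gradient descent, approximate message passing or orthogonal matching pursuit. The lower bounds use no hardness conjecture, and they allow covariate-adaptive and response-adaptive assignment.

Earlier work on the limits of experimental design includes Armstrong (2022), who showed that adaptive designs cannot beat the optimized classical efficiency bound. Cytrynbaum (2026) studied how fast covariate balancing can approach the classical bound. In our regime that bound is unattainable, and we identify the constant that replaces it.

The closest results concern sparse linear regression.

- Su and Candès (2016) found the exact minimax estimation error when $k\log p/n\to0$. Verzelen (2012) showed that the risk grows exponentially in $k\log(p/k)/n$, with unspecified constants.
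- For binary coefficients and large signal-to-noise ratio, Reeves, Xu and Zadik (2019) located the detection threshold corresponding to $\log\kappa=2\rho$.
- The factor $1/(1-2\rho)$ has the form of the Lasso's noise sensitivity (Donoho, Maleki and Montanari, 2011). Bandeira et al. (2022) gave low-degree evidence for a computational barrier near $n=2k\log p$.
- Matrix–vector lower bounds were developed for principal components by Simchowitz, El Alaoui and Recht (2018), and for least squares by Braverman et al. (2020). Celentano, Montanari and Wu (2020) obtained sharp bounds for a class of first-order methods run for a fixed number of iterations.

To our knowledge, the trade-off (1) is new both for interval length and for estimation in sparse regression.

Section 2 describes the framework and the procedures. Section 3 states the theory, Section 4 evaluates the bound, and Section 5 discusses its scope. All proofs are in the supplementary material.

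## 2 Methodology

### 2.1 A Semiparametric Framework

Subject $i$ has covariates $x_i\in\mathbb R^p$, receives treatment $A_i\in\{0,1\}$, and has outcome
$$
Y_i=x_i^T\eta+(A_i-1/2)f(x_i^T\beta)+\epsilon_i,\qquad i=1,\dots,n. \tag{2}
$$
The $x_i\sim N(0,I_p)$ and $\epsilon_i\sim N(0,\sigma^2)$ are all independent. The optimal regime treats when $f(x^T\beta)>0$. Our target is $\beta_j$ for a given $j\ge2$. Write $X$ for the $n\times p$ covariate matrix and $\xi_i=2A_i-1$.

Fix $K>1$ and $R>0$. Let $\mathcal F$ be the class of functions with $|f(0)|\le K$, $|f'|\le K$ and $K$-Lipschitz derivative. The parameter space $\mathcal P_n$ is given by (A1)–(A2) below, and the asymptotic regime by (A3).

- **(A1)** $1/K\le\sigma\le K$, $\|\eta\|_0\le k$ and $\|\eta\|_2\le R\sigma$.
- **(A2)** $\beta_1=1$, $\|\beta\|_0\le s$, $\|\beta\|_2\le K$, $f\in\mathcal F$ and $|\mathrm Ef'(x^T\beta)|\ge1/K$.
- **(A3)** $\log p/\log n\to\infty$, $s\ge2$, $s\log p=o(n)$ and $k\log p/n\to\rho\in(0,\infty)$.

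Under (A3), $k\to\infty$, $k=o(n)$, $s=o(k)$, and every fixed power of $n$ is $p^{o(1)}$.

A *procedure* assigns $A_1,\dots,A_n$ in order, observes each outcome after its assignment, and reports an interval $C_n$. At any time it may request a *left product* $X^Tu$ or a *right product* $Xv$. It has no other access to $X$. Each request and assignment may be any randomized function of everything seen so far.

The procedure has *budget* $\theta\in[0,1]$ if it requests at most $\theta n+o(n)$ products. One product can read a row or a column of $X$, so budget 1 is no restriction.

Let $a^2=\mathrm Ef'(x^T\beta)^2$ and
$$V=4\sigma^2(1+\beta_j^2)/a^2 .$$
This is the asymptotic variance in Wu, Wang and Fu (2021, Remark 4) when the main effect is known and subtracted. If it is not subtracted, and $x^T\eta$ is independent of $(x^T\beta,x_1,x_j)$, their formula gives
$$(1+\|\eta\|_2^2/\sigma^2)\,V. \tag{3}$$
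Their theory assumes a bounded main effect, which a linear one is not. We use (3) only as a benchmark.

Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$. A procedure is *honest* if $\liminf_n\inf_{\mathcal P_n}P(\beta_j\in C_n)\ge1-\alpha$. It has *inflation at most* $\kappa$ if
$$\sup_{\mathcal P_n}P\big(|C_n|>2z\sqrt{\kappa V/n}\big)\to0 .$$

### 2.2 Estimation of the Main Effect

Consider $n'$ rows of covariates and a response vector $Z$. Read in full a set $I$ of $m=\lfloor\theta n'\rfloor$ rows, and let $O$ contain the other rows. Fix $\delta>0$, an integer $N$, and an initial set of columns $S_0$.

For $t=0,\dots,N-1$, let $r$ be the least-squares residual of $Z$ on the columns in $S_t$. For $S\subset S_t^c$ with $|S|\le k$, define
$$
D(S)=\frac m2\log\frac{\|r_I\|_2^2}{\min_b\|r_I-X_{I,S}b\|_2^2}+\frac{\|X_{O,S}^Tr_O\|_2^2}{2\|r_O\|_2^2}. \tag{4}
$$
A term is omitted if its set of rows is empty. Choose $\widehat S$ to maximize $D(S)-(1+\delta)|S|\log p$, and put $S_{t+1}=S_t\cup\widehat S$. The estimator $\widehat\eta$ is the least-squares fit on $S_N$.

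Apart from the rows in $I$, this requires $N$ left products and at most $|S_0|+Nk$ columns. At $\theta=0$ it is a form of stagewise orthogonal matching pursuit (Donoho et al., 2012) and runs in polynomial time. At $\theta=1$, each round is a subset search with a criterion of extended-BIC type (Chen and Chen, 2008).

### 2.3 Inference on the Optimal Decision Rule

Assign treatments by independent fair coins. Split the subjects into equal folds $0,1,\dots,F$, where $F\ge2$. We ignore rounding.

Fold 0 supplies pilot estimates from the modified responses $\widetilde Y_i=2\xi_iY_i$. Let $\widehat b$ be the mean of $x_i\widetilde Y_i$ over its first half. Let $S_0$ contain $1$, $j$, and the indices of the $s$ largest entries of $|\widehat b|$. Put $\widehat\beta=\widehat b_{S_0}/\widehat b_1$, with zeros outside $S_0$.

On the second half of fold 0, obtain $\widehat f$ by least squares of $\widetilde Y_i$ on $x_i^T\widehat\beta$. The minimization is over the first $n$ members of a fixed sequence that is dense in $\mathcal F$ for locally uniform convergence.

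For the remaining $\bar n=nF/(F+1)$ subjects, set
$$
Z_i=Y_i-\tfrac12\xi_i\widehat f(x_i^T\widehat\beta),\qquad
w_i=\widehat f'(x_i^T\widehat\beta)(x_{ij}-\widehat\beta_jx_{i1}).
$$
For each $\ell\ge1$, compute $\widehat\eta^{(\ell)}$ as in Section 2.2 from the folds other than $0$ and $\ell$, starting at $S_0$. The fully read rows are always the first fraction $\theta$ of each fold. For $i$ in fold $\ell$, put $\psi_i=Z_i-x_i^T\widehat\eta^{(\ell)}$.

Let $\widehat a^2=\bar n^{-1}\sum_i\widehat f'(x_i^T\widehat\beta)^2$. The interval is $\widetilde\beta_j\pm z\,\widehat{\mathrm{se}}$, where
$$
\widetilde\beta_j=\widehat\beta_j+\frac2{\bar n\widehat a^2}\sum_i\xi_iw_i\psi_i,\qquad
\widehat{\mathrm{se}}=\frac2{\bar n\widehat a^2}\Big(\sum_iw_i^2\psi_i^2\Big)^{1/2}. \tag{5}
$$
For fixed $F$ and $N$, this procedure has budget $\theta$.

## 3 Statistical Properties

Conditions (A1)–(A3) are in force throughout, and $\theta\in[0,1]$ is fixed.

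### 3.1 Theory for Estimation

We first construct a random sparse vector that a procedure with budget $\theta$ cannot detect. Fix $\kappa>1$ with $\Psi_\theta(\kappa)<2\rho$. Define $1=\tau_1>\dots>\tau_{k+1}=1/\kappa$ by
$$\Psi_\theta(1/\tau_l)=(l-1)\Psi_\theta(\kappa)/k .$$
Take $k$ disjoint blocks of $B=\lfloor(p-2)/k\rfloor$ columns, avoiding columns $1$ and $j$. Independently draw $J_l$ uniformly from block $l$. With $\mathbf e_i$ denoting the standard basis vectors, put
$$\gamma=\sum_{l=1}^k\gamma_l\mathbf e_{J_l},\qquad\gamma_l=(\tau_l-\tau_{l+1})^{1/2}. \tag{6}$$
Then $\|\gamma\|_2^2=1-1/\kappa$. The coefficients are equal when $\theta=0$. When $\theta=1$ they decay geometrically, as in the sparse superposition codes of Joseph and Barron (2014).

In the *planted model*, $Z=X\gamma+\kappa^{-1/2}\zeta$, where $\zeta\sim N(0,I_n)$ is independent of $(X,\gamma)$. In the *null model*, $Z\sim N(0,I_n)$ is independent of $X$.

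**Lemma 1.** *Consider any randomized algorithm that sees $Z$ and adaptively requests at most $\theta n+o(n)$ left products and $p^{o(1)}$ right products.*

1. *The total variation distance between the laws of its output under the planted and null models tends to zero.*
2. *If its output is a unit vector $v$, then $v^T\gamma\to0$ in probability under the planted model.*

The next lemma shows that the estimator of Section 2.2 reaches the same boundary. It allows a small perturbation of the errors, which will come from the pilot estimates. We write $\eta_S$ for $\eta$ with the entries outside $S$ set to zero.

**Lemma 2.** *Suppose $k\log p/n'\to\rho'\in(0,\infty)$ and $Z=X\eta+\nu$, where $\|\nu-\epsilon\|_2^2=o_P(n)$. Suppose there is a nonrandom set $S^*\supset S_0\cup\mathrm{supp}(\eta)$ of size $O(k)$ such that the columns outside $S^*$ are independent of $(X_{S^*},\nu)$.*

*Then $\|\widehat\eta-\eta_{S_N}\|_2=o_P(1)$. Moreover, $\widehat\kappa=1+\|\eta_{S_N^c}\|_2^2/\sigma^2$ satisfies $\widehat\kappa\le1+R^2$ and*
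$$\Psi_\theta(\widehat\kappa)\le2(1+\delta)\rho'+N^{-1}\log(1+R^2)+o_P(1).$$

Together, the lemmas give the exact minimax error in ordinary sparse regression.

**Theorem 1.** *Let $Z=X\eta+\epsilon$ be observed, and take suprema over (A1).*

1. *If $\kappa<\kappa^*(\theta)$, every estimator with budget $\theta$ satisfies $\sup P\{\|\widehat\eta-\eta\|_2^2>(\kappa-1)\sigma^2\}\to1$.*
2. *If $\kappa>\kappa^*(\theta)$, this supremum tends to zero for the estimator of Section 2.2, with $S_0=\emptyset$, $\delta$ small enough and $N$ large enough.*

*Remark 1.* As $\rho\to0$, $\kappa^*(\theta)-1=2\rho+O(\rho^2)$ for every $\theta$. This agrees with the constant of Su and Candès (2016). The budget first matters at second order.

### 3.2 Theory for Inference

Failure to estimate $\eta$ does not by itself rule out short intervals. An adaptive design might balance the main effect without ever estimating it. The following theorem covers such strategies.

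**Theorem 2.** *If an honest procedure has budget $\theta$ and inflation at most $\kappa$, then $\kappa\ge\kappa^*(\theta)$. This remains true if the procedure knows $f$, $\sigma$ and every coordinate of $\beta$ except $\beta_j$, and is allowed $p^{o(1)}$ additional right products.*

**Theorem 3.** *For fixed $\delta$, $N$ and $F$, the coverage of interval (5) tends to $1-\alpha$ uniformly over $\mathcal P_n$. For every $\kappa>\kappa^*(\theta)$, its inflation is at most $\kappa$ when $\delta$ is small enough and $N,F$ are large enough.*

*Remark 2.* Theorem 3 uses fair coins. Adaptive assignment therefore does not improve the minimax constant at any budget.

*Remark 3.* The proof of Theorem 2 uses only parameters to which (3) applies. On that subfamily, the worst-case unadjusted variance $(1+R^2)V$ can be improved if and only if $2\rho<\Psi_\theta(1+R^2)$. At budget zero this fails for every $R$ once $\rho\ge1/2$. For such $\rho$, the ratio $\kappa^*(0)/\kappa^*(1)$ is unbounded in $R$.

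*Remark 4.* The rate conditions of Wu, Wang and Fu imply $s=o(n^{1/16})$, whereas Theorem 3 allows $s\log p=o(n)$. This gain comes from the known Gaussian design and Stein's identity, as in Eftekhari, Banerjee and Ritov (2021).

## 4 A Numerical Illustration

Table 1 evaluates (1) at $R^2=24$, where the worst-case unadjusted inflation in (3) is 25. The entries are limiting constants, not simulation results. Interval lengths scale with their square roots.

*Table 1. The minimax inflation $\kappa^*(\theta)$.*

| $\rho$ | $\theta=0$ | $\theta=0.1$ | $\theta=0.5$ | $\theta=1$ |
|---|---|---|---|---|
| 0.25 | 2.00 | 1.93 | 1.76 | 1.65 |
| 0.40 | 5.00 | 3.84 | 2.66 | 2.23 |
| 0.50 | 25 | 8.17 | 3.59 | 2.72 |
| 1.00 | 25 | 25 | 21.06 | 7.39 |

## 5 Discussions

In model (2), root-$n$ honest inference is possible at every budget, but its best constant depends on how the covariates can be accessed.

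The lower bound counts matrix–vector products and places no limit on other computation. It is not a lower bound for all polynomial-time algorithms, since these can read the whole matrix. For $\theta>0$, our matching procedure uses an exhaustive subset search.

The exact constants are proved for one coefficient, a linear main effect, independent Gaussian covariates, and $p$ growing faster than every power of $n$. We have not determined them for polynomially growing $p$, correlated covariates, or simultaneous inference on large groups.

# Supplementary material

Section S1 proves the results on estimation, and Section S2 those on inference. Unmarked vector norms are Euclidean, and TV denotes total variation distance. Constants $c,C>0$ may depend on the fixed parameters, but not on $n$.

## S1 Proofs of results in Section 3.1

### Proof of Lemma 1

Let $m=\theta n+o(n)$ bound the number of left products. Let $T=p^{o(1)}$, with $T\ge n$, bound the number of right products. For part 2, count the output $v$ as a final right request.

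In the planted model, $Z\sim N(0,I_n)$ is independent of $J=(J_1,\dots,J_k)$. Given $(Z,J)$, the rows of $X$ are independent with laws
$$N(Z_i\gamma,\Sigma),\qquad\Sigma=I-\gamma\gamma^T. \tag{S1}$$
We first show that $\gamma$ is hidden in an experiment with only $m+1$ rows. We then simulate the algorithm from those rows.

**Step 1: a reduced experiment.** For $0\le l\le k$, put $\gamma^{(l)}=\sum_{i\le l}\gamma_i\mathbf e_{J_i}$ and $\Sigma_l=I-\gamma^{(l)}\gamma^{(l)T}$. Under $\mathbb P_l$, draw $Z\sim N(0,I_n)$ and $J$ independently. Then draw a matrix $H$ with independent rows
$$h_0\sim N(\|Z\|\gamma^{(l)},\Sigma_l),\qquad h_1,\dots,h_m\sim N(0,\Sigma_l).$$
We prove two claims.

- **(a)** The laws of $(Z,H)$ under $\mathbb P_k$ and $\mathbb P_0$ have TV distance $o(1)$.
- **(b)** Let $\mathcal L$ be a list of at most $T^6$ columns, computed from $(Z,H)$ and independent randomness. Then $\mathbb P_k(J_l\in\mathcal L\text{ for some }l)\to0$.

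Write $H_b$ for column $b$. Condition on $Z$, on $J_1,\dots,J_{l-1}$, and on the columns outside block $l$. These variables have the same law under $\mathbb P_{l-1}$ and $\mathbb P_l$.

Under $\mathbb P_{l-1}$, block $l$ has independent standard normal columns. Under $\mathbb P_l$, the uniformly chosen column $J_l$ instead has law $N(\mu_l,(1-c_l)I_{m+1})$. Gaussian conditioning gives
$$
c_l=\frac{\gamma_l^2}{\tau_l},\qquad\mu_l=\frac{\gamma_l}{\tau_l}r_l,\qquad
r_l=(\|Z\|,0,\dots,0)^T-\sum_{i<l}\gamma_iH_{J_i}.
$$
Let $L_l$ be the density ratio of this law to $N(0,I_{m+1})$.

The derivative of $\tau\mapsto\Psi_\theta(1/\tau)$ is $-(1-\theta+\theta/\tau)$. The definition of $\tau_l$ therefore implies
$$\gamma_l^2(1-\theta+\theta/\tau_l)\le\Psi_\theta(\kappa)/k. \tag{S2}$$
In particular, $c_l=O(1/k)$.

Given $Z$, the coordinates of $r_l$ are independent normal variables with variance $\tau_l(1-\tau_l)$. The first has mean $\tau_l\|Z\|$, and the others have mean zero. Hence, with probability at least $1-n^{-3}/2$,
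$$\|r_l\|^2=n\tau_l^2+m\tau_l(1-\tau_l)+O(\sqrt{n\log n}).$$
On this event, (S2) gives, uniformly in $l$,
$$
\tfrac12\|\mu_l\|^2=\tfrac n2\gamma_l^2\{1-\theta+\theta/\tau_l+o(1)\}
\le\Big\{\frac{\Psi_\theta(\kappa)}{2\rho}+o(1)\Big\}\log p .
$$

Under $\mathbb P_l$, write $H_{J_l}=\mu_l+\sqrt{1-c_l}\,\omega$ with $\omega$ standard normal. Then
$$
\log L_l(H_{J_l})=\tfrac12\|\mu_l\|^2+\sqrt{1-c_l}\,\mu_l^T\omega-\tfrac{c_l}2\|\omega\|^2-\tfrac{m+1}2\log(1-c_l).
$$
Outside a further event of probability $n^{-3}/2$, the last three terms sum to
$$O\big(\sqrt{\log p\log n}+\sqrt{n\log n}/k+n/k^2\big)=o(\log p).$$
Recall that $\Psi_\theta(\kappa)<2\rho$ and $B=p^{1-o(1)}$. There is thus a $c>0$ such that, for large $n$ and all $l$,
$$\mathbb P_l\{L_l(H_{J_l})>Bp^{-2c}\}\le n^{-3}. \tag{S3}$$

We now use the soft-covering argument of Han and Verdú (1993). The conditional likelihood ratio of block $l$ is $B^{-1}\sum_bL_l(H_b)$. Split each summand according to whether it exceeds $Bp^{-2c}$. Under $\mathbb P_{l-1}$, the average of the small parts has conditional variance at most $p^{-2c}$. By (S3), the average of the large parts has expectation at most $n^{-3}$.

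Consequently, for the joint laws of $(J_1,\dots,J_{l-1},Z,H)$,
$$\mathrm{TV}(\mathbb P_l,\mathbb P_{l-1})\le n^{-3}+p^{-c}. \tag{S4}$$
Summing over $l\le k\le n$ proves (a).

For (b), a change of measure from $\mathbb P_l$ to $\mathbb P_{l-1}$ and (S3) give
$$\mathbb P_l(J_l\in\mathcal L)\le n^{-3}+T^6p^{-2c}.$$
Applying (S4) at indices $l+1,\dots,k$ shows that the laws of $(J_l,Z,H)$ under $\mathbb P_l$ and $\mathbb P_k$ differ by at most $k(n^{-3}+p^{-c})$. The probability in (b) is therefore at most
$$k\{n^{-3}+T^6p^{-2c}+k(n^{-3}+p^{-c})\}=o(1).$$

**Step 2: simulating the products.** Give the algorithm the additional product $X^TZ/\|Z\|$ at the start. Its law is that of $h_0$, under $\mathbb P_k$ in the planted model and under $\mathbb P_0$ in the null model.

By linearity, we may assume that the left requests, including $Z/\|Z\|$, are orthonormal, and likewise the right requests. Let $\Pi_L$ and $\Pi_R$ project onto their current spans. The answers received so far determine $\Pi_LX$ and $X\Pi_R$.

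Define a simulator with input $(Z,H)$ that maintains these two matrices. Its first answer is $h_0$. It answers the $i$th later left request $u$ by
$$(X\Pi_R)^Tu+\Pi_R^\perp h_i,$$
and the $i$th right request $v$ by
$$(\Pi_LX)v+\Pi_L^\perp\zeta_i,$$
where the $\zeta_i$ are fresh $N(0,I_n)$ vectors.

Each request is a function of earlier answers and independent randomness. The conditional law of the true Gaussian matrix given the transcript is therefore its law given the corresponding fixed linear constraints. This is the conditioning technique of Bolthausen (2014). In particular, the simulator with input from $\mathbb P_0$ reproduces the null model exactly.

Now fix $(Z,J)$ and compare the planted model with the simulator run under $\mathbb P_k$. Put $\varepsilon=T^{-2}$. Stop either process just before answering a right request that would make $\|\Pi_R\gamma\|>\varepsilon$. Write $\gamma_R=\Pi_R\gamma$ and $\gamma_\perp=\Pi_R^\perp\gamma$.

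We have $\Pi_L^\perp Z=0$. By (S1), in an orthonormal basis of the range of $\Pi_L^\perp$, the unread rows are conditionally independent. Each is distributed as $y\sim N(0,\Sigma)$ given its known component $y_R=\Pi_Ry$. Its remaining component has law
$$
N\Big(-\frac{\gamma_\perp\gamma_R^Ty_R}{1-\|\gamma_R\|^2},\ \ \Pi_R^\perp-\frac{\gamma_\perp\gamma_\perp^T}{1-\|\gamma_R\|^2}\Big). \tag{S5}
$$

For a left request, the simulator replaces (S5) by $N(0,\Pi_R^\perp-\gamma_\perp\gamma_\perp^T)$. Both covariance matrices have eigenvalues in $[1/\kappa,1]$ on the range of $\Pi_R^\perp$. They differ by a rank-one matrix of norm $O(\varepsilon^2)$. The means differ by $O(\varepsilon\|y_R\|)$.

For a right request $v$ answered before stopping, $|v^T\gamma|\le\varepsilon$. By (S5), its new coordinates are independent, with means $O(\varepsilon^2\|y_R\|)$ and variances $1-O(\varepsilon^2)$. There are at most $n$ of them, and the simulator uses standard normal variables in their place.

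In both cases, the Kullback–Leibler divergence of the simulated answer from the true answer is at most
$$C\varepsilon^2\big(n+\|\Pi_L^\perp X\Pi_R\|_F^2\big).$$
In the simulation, $\|\Pi_L^\perp X\Pi_R\|_F^2\le\sum_{i\le T}\|\zeta_i\|^2$, which has expectation $nT$. There are at most $n+T\le2T$ answers. By the chain rule, the divergence between the stopped transcripts is at most $C\varepsilon^2T^3=C/T$. Pinsker's inequality shows that their TV distance tends to zero, uniformly in $(Z,J)$.

**Step 3: stopping is unlikely.** Run the simulator to the end, and use its final projector to define
$$\mathcal L=\{b:\|\Pi_R\mathbf e_b\|^2>\varepsilon^2/k\}.$$
Since $\mathrm{tr}\,\Pi_R\le T$, this list has at most $Tk/\varepsilon^2\le T^6$ elements. If it contains no $J_l$, then
$$\|\Pi_R\gamma\|\le\varepsilon k^{-1/2}\sum_l\gamma_l\le\varepsilon .$$
By (b), the simulated process stops with probability $o(1)$. By Step 2, so does the true planted process. This proves part 2.

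It also shows that the planted transcript is within $o(1)$ in TV of the simulation under $\mathbb P_k$. By (a), the latter is within $o(1)$ of the simulation under $\mathbb P_0$, which is the null transcript. This proves part 1. ∎

### Proof of Lemma 2

**Step 1: few irrelevant columns are selected.** We show by induction that there are deterministic $q_t=o(k)$ with $|S_t\setminus S^*|\le q_t$ with probability tending to one. Start with $q_0=0$.

Fix a possible value $S'$ of $S_t$ with $|S'\setminus S^*|\le q_t$, and a set $S_a\subset S^*\setminus S'$. The number of such pairs is at most $4^{|S^*|}(p+1)^{q_t}=e^{o(n)}$. Let $S_b$ consist of $q\le k$ columns outside $S^*\cup S'$. These columns are independent of $X_{S_a}$ and of the residual computed from $S'$.

Add the columns of $S_b$ one at a time. By rotational invariance,
$$
D(S_a\cup S_b)-D(S_a)\ \overset d=\ -\frac m2\sum_{i=1}^q\log b_i+\frac12\chi_q^2, \tag{S6}
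$$
where all terms are independent and $b_i\sim\mathrm{Beta}(d_i,1/2)$ with $d_i=(m-|S_a|-i)/2$. The first term is absent if $\theta=0$, and the second if $\theta=1$.

Put $\lambda=1/(1+\delta/2)$. When $\theta>0$, we have $d_i\sim m/2$, so uniformly in $i$,
$$
\mathrm Eb_i^{-\lambda m/2}
=\frac{\Gamma(d_i-\lambda m/2)\,\Gamma(d_i+1/2)}{\Gamma(d_i)\,\Gamma(d_i+1/2-\lambda m/2)}
\to(1-\lambda)^{-1/2}.
$$
Also $\mathrm Ee^{\lambda\chi_q^2/2}=(1-\lambda)^{-q/2}$. Hence (S6) is at least $(1+\delta)q\log p$ with probability at most $C^qp^{-(1+c)q}$.

The selected set must have an increment at least this large, since otherwise deleting its columns outside $S^*$ would improve the criterion. By a union bound, the probability that it has more than $q'$ such columns is at most
$$o(1)+e^{o(n)}\sum_{q>q'}(Cp^{-c})^q .$$
This tends to zero for some $q'=o(n/\log p)=o(k)$. Take $q_{t+1}=q_t+q'$.

**Step 2: evaluating the criterion.** We use the following bound (Davidson and Szarek, 2001). The singular values of a standard Gaussian $n_1\times d$ matrix with $d\le n_1$ lie in $\sqrt{n_1}\pm(\sqrt d+u)$ with probability at least $1-2e^{-u^2/2}$.

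Apply it to $(X_{S^*\cup S''},\epsilon/\sigma)$ for all $|S''|\le q_N$. There are $e^{o(n)}$ such matrices, each with $o(n)$ columns. Replacing $\epsilon$ by $\nu$ changes each by $o_P(\sqrt n)$ in operator norm. Thus the Gram matrices of $(X_{S^*\cup S''},\nu/\sigma)$, divided by the number of rows, are uniformly within $o_P(1)$ of the identity in operator norm. This holds on all rows, and on each of $I$ and $O$ that is nonempty.

It follows that the least-squares coefficient vector on $S_t$ is $\eta_{S_t}+o_P(1)$ in Euclidean norm. At $t=N$, this is the first assertion.

Put $\kappa_t=1+\|\eta_{S_t^c}\|^2/\sigma^2$. This sequence is nonincreasing and lies in $[1,1+R^2]$. The residual in round $t$ is the combination of the columns of $(X,\nu/\sigma)$ with coefficient vector $(\eta_{S_t^c},\sigma)+o_P(1)$.

Let $S$ be either $\widehat S$ or $\mathrm{supp}(\eta)\setminus S_t$, and put $y=\|\eta_S\|^2/(\sigma^2\kappa_t)$. The Gram approximation gives
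$$\frac2{n'}D(S)=-\theta\log(1-y)+(1-\theta)y+o_P(1).$$
The right side equals $\Psi_\theta(\kappa_t/\kappa_{t+1})+o_P(1)$ for the first choice of $S$. It equals $\Psi_\theta(\kappa_t)+o_P(1)$ for the second.

The second set has at most $k$ elements. The optimality of $\widehat S$ therefore implies
$$\Psi_\theta(\kappa_t)\le2(1+\delta)\rho'+\Psi_\theta(\kappa_t/\kappa_{t+1})+o_P(1).$$
Now use $\Psi_\theta(\kappa_N)\le\Psi_\theta(\kappa_t)$ and $\Psi_\theta(u)\le\log u$, and average over $t<N$. The logarithms telescope to at most $\log(1+R^2)$. ∎

### Proof of Theorem 1

For part 1, choose $\kappa_1$ with $\max(1,\kappa)<\kappa_1<\kappa^*(\theta)$. Construct $\gamma$ as in (6) with $\kappa_1$ in place of $\kappa$. Then $\eta=\sigma\sqrt{\kappa_1}\,\gamma$ satisfies (A1), and $Z/(\sigma\sqrt{\kappa_1})$ follows the planted model.

Let $v$ be a unit vector parallel to $\widehat\eta$, chosen arbitrarily if $\widehat\eta=0$. By Lemma 1,
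$$\|\widehat\eta-\eta\|^2\ge\|\eta\|^2-(v^T\eta)^2=(\kappa_1-1)\sigma^2-o_P(1).$$
A supremum over $\eta$ is at least the average over this prior, which proves part 1.

For part 2, apply Lemma 2 with $\nu=\epsilon$ along an arbitrary parameter sequence. The conclusion follows because $\Psi_\theta$ is continuous and strictly increasing. ∎

## S2 Proofs of results in Section 3.2

### Proof of Theorem 2

Fix $\sigma=1$ and any $f\in\mathcal F$ with $|\mathrm Ef'(x_1)|>1/K$, for example $f(u)=u$. For fixed $t$, put $\beta(t)=\mathbf e_1+t\mathbf e_j/\sqrt n$. This satisfies (A2) for large $n$, and its oracle variance tends to $V_0=4/\mathrm Ef'(x_1)^2$.

Take $1<\kappa_1<\kappa^*(\theta)$, and let $\eta=\sqrt{\kappa_1}\,\gamma$ as in the preceding proof. The outcomes are
$$Y_i=\tfrac12\xi_if\{x_i^T\beta(t)\}+\sqrt{\kappa_1}\,Z_i, \tag{S7}$$
where $Z$ follows the planted model. Let $P_t$ be the resulting law, averaged over $\gamma$. Let $Q_t$ be the law when $Z$ instead follows the null model.

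An algorithm that sees $Z$ can request columns $1$ and $j$. It can then run the whole trial, generating each outcome by (S7). Lemma 1 shows that the laws of $C_n$ under $P_t$ and $Q_t$ have TV distance $o(1)$.

Let $\widehat t$ be $\sqrt n$ times the midpoint of $C_n$, or zero if $C_n$ is empty or unbounded. Fix $h>z\sqrt{\kappa V_0}$. Honesty and the length bound imply, for each fixed $t$,
$$Q_t(|\widehat t-t|\ge h)\le\alpha+o(1). \tag{S8}$$

Under $Q_t$, condition on $X$ and on the procedure's random seed. Each $\xi_i$ is then a function of the earlier outcomes, so the variables $\xi_iZ_i$ are independent standard normal. The vector $(\xi_iY_i)_{i\le n}$ determines all assignments and outcomes recursively. It is normal, with means $f\{x_i^T\beta(t)\}/2$ and covariance $\kappa_1I_n$, whatever the assignment rule.

By the law of large numbers and the Lipschitz continuity of $f'$,
$$
\frac1{4\kappa_1}\sum_i\big[f\{x_i^T\beta(t+2h)\}-f\{x_i^T\beta(t)\}\big]^2\ \to\ \frac{4h^2}{\kappa_1V_0}
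$$
in probability. The formula for the TV distance between two normal laws gives
$$1-\mathrm{TV}(Q_t,Q_{t+2h})\to2\Phi\big(-h/\sqrt{\kappa_1V_0}\big).$$

Put $t_l=2hl$ for $0\le l\le M$. For each $l<M$,
$$1-\mathrm{TV}(Q_{t_l},Q_{t_{l+1}})\le Q_{t_l}(\widehat t\ge t_l+h)+Q_{t_{l+1}}(\widehat t<t_{l+1}-h).$$
Sum these inequalities, and apply (S8) to the two tails at each $t_l$. This yields
$$2M\,\Phi\big(-h/\sqrt{\kappa_1V_0}\big)\le(M+1)\alpha .$$
Letting $M\to\infty$ gives $h\ge z\sqrt{\kappa_1V_0}$. Finally, let $h\downarrow z\sqrt{\kappa V_0}$ and $\kappa_1\uparrow\kappa^*(\theta)$.

Only $\beta_j$ and $\eta$ varied in this argument, and Lemma 1 permits $p^{o(1)}$ right products. The second assertion follows. ∎

### Proof of Theorem 3

It suffices to argue along an arbitrary sequence in $\mathcal P_n$. Write $U=x^T\beta$ and $\widehat U=x^T\widehat\beta$. Expectations involving fitted quantities are over a new subject, with those quantities held fixed.

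**Step 1: the pilot.** We have $\widetilde Y=f(U)+2\xi(x^T\eta+\epsilon)$. Stein's identity gives $\mathrm E(x\widetilde Y)=\mu\beta$, where $\mu=\mathrm Ef'(U)$ and $|\mu|\ge1/K$. The coordinates of $x\widetilde Y$ are uniformly sub-exponential, so
$$\|\widehat b-\mu\beta\|_\infty=O_P(\sqrt{\log p/n}).$$
Every coordinate $l\notin S_0$ has $|\mu\beta_l|\le2\|\widehat b-\mu\beta\|_\infty$. The errors in $\widehat b_1$ and $\widehat b_j$ are $O_P(n^{-1/2})$. Hence
$$\|\widehat\beta-\beta\|=O_P(\sqrt{s\log p/n})=o_P(1),\qquad\widehat\beta_j-\beta_j=O_P(n^{-1/2}). \tag{S9}$$

The class $\mathcal F$ is compact in the norm $\sup_u|f(u)|/(1+u^2)$. Conditionally on $\widehat\beta$, the least-squares criterion therefore obeys a uniform law of large numbers over $\mathcal F$. Together with (S9), this gives $\mathrm E\{\widehat f(\widehat U)-f(U)\}^2=o_P(1)$.

The derivatives of functions in $\mathcal F$ are uniformly bounded and Lipschitz, and $U$ is normal with variance in $[1,K^2]$. The Arzelà–Ascoli theorem then gives
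$$\mathrm E\{\widehat f'(\widehat U)-f'(U)\}^2=o_P(1).$$
In particular, $\widehat a^2=a^2+o_P(1)$, where $a^2\ge K^{-2}$.

**Step 2: the residuals.** Put $\Delta=\{f(U)-\widehat f(\widehat U)\}/2$. Then $Z_i=x_i^T\eta+\nu_i$ with $\nu_i=\epsilon_i+\xi_i\Delta_i$, and $\sum_i\Delta_i^2=o_P(n)$.

Conditionally on fold 0, Lemma 2 applies to each training sample with
$$S^*=S_0\cup\mathrm{supp}(\beta)\cup\mathrm{supp}(\eta),\qquad\rho'=\rho\,\frac{F+1}{F-1}.$$
Let $\widehat\kappa_\ell$ be the value of $\widehat\kappa$ for the training sample of fold $\ell$.

Up to $o_P(1)$ in norm, $\eta-\widehat\eta^{(\ell)}$ is supported outside $S_0$ and has squared norm $\sigma^2(\widehat\kappa_\ell-1)$. The weight $w$ depends only on coordinates in $S_0$. Moreover, $x_j-\widehat\beta_jx_1$ is independent of $\widehat U$. Thus a new subject evaluated with $\widehat\eta^{(\ell)}$ satisfies
$$\mathrm E(w^2\psi^2)=a^2(1+\beta_j^2)\sigma^2\widehat\kappa_\ell+o_P(1),\qquad\mathrm E(w^4\psi^4)=O_P(1).$$
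Applying the law of large numbers within each fold, given the other folds, yields
$$\bar n\,\widehat{\mathrm{se}}^2=\frac VF\sum_{\ell=1}^F\widehat\kappa_\ell+o_P(1),\qquad\sum_i|w_i\psi_i|^3=O_P(n). \tag{S10}$$
Since $n/\bar n=(F+1)/F$, Lemma 2 proves the length assertion for small $\delta$ and large $N,F$.

**Step 3: coverage.** Let $\mathcal H$ be the $\sigma$-field generated by fold 0 and all the pairs $(x_i,\nu_i)$. Every $w_i$ and $\psi_i$ is $\mathcal H$-measurable. Given $\mathcal H$, the signs $\xi_i$ outside fold 0 are independent, with means
$$\pi_i=\tanh(\Delta_i\nu_i/\sigma^2).$$

Within one fold, given the others, the variables $\pi_iw_i\psi_i$ are independent and identically distributed. Their mean is $\mathrm E(\xi w\psi)=\mathrm E(w\Delta)$. Their second moment is at most $\{\mathrm E\pi^4\,\mathrm E(w^4\psi^4)\}^{1/2}=o_P(1)$. Therefore
$$
\sum_i\pi_iw_i\psi_i=\bar n\,\mathrm E(w\Delta)+o_P(\sqrt n),\qquad\sum_i\pi_i^2w_i^2\psi_i^2=o_P(n). \tag{S11}
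$$

The variable $x_j-\widehat\beta_jx_1$ is independent of $\widehat U$ and has covariance $\beta_j-\widehat\beta_j$ with $U$. Stein's identity and Step 1 give
$$
2\,\mathrm E(w\Delta)=(\beta_j-\widehat\beta_j)\,\mathrm E\{\widehat f'(\widehat U)f'(U)\}
=(\beta_j-\widehat\beta_j)\,\widehat a^2+o_P(n^{-1/2}).
$$
Substituting this and (S11) into (5), we obtain
$$\widetilde\beta_j-\beta_j=\frac2{\bar n\widehat a^2}\sum_i(\xi_i-\pi_i)w_i\psi_i+o_P(n^{-1/2}).$$

Given $\mathcal H$, the summands are independent and centered. By (S10) and (S11), their total variance is $\{1+o_P(1)\}\sum_iw_i^2\psi_i^2$, which is of order $n$. The sum of their third absolute moments is $O_P(n)$. Lyapunov's theorem, applied conditionally, shows that $(\widetilde\beta_j-\beta_j)/\widehat{\mathrm{se}}$ converges in distribution to $N(0,1)$. ∎
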